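# Differentially Private Counting Queries on Approximate Shortest Paths in Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an $n$-vertex directed graph with public edge weights in $[1,W]$ and private edge attributes. We study the problem of choosing an approximately shortest path for every reachable pair and releasing the sum of its attributes with differential privacy. For exact shortest paths the optimal additive error is $\widetilde\Theta(n^{1/4})$. Approximation was known to reduce this error in undirected graphs. We show that in every directed graph, stretch $1+\alpha$ with $\alpha\in(0,1]$ allows $\varepsilon$-DP error $\widetilde O((n\log(2W)/\alpha)^{1/6}/\varepsilon)$. This is $\widetilde O(n^{1/6}/\varepsilon)$ for constant $\alpha$ and polynomial weights. We also give unweighted acyclic graphs on which error $\widetilde\Omega(n^{1/8}/\varepsilon)$ is necessary however the paths are chosen. For every constant stretch greater than 1 we obtain two sharp results. The worst-case error is $n^{1/4-o(1)}/\varepsilon$ if and only if $\log W\ge n^{1/2-o(1)}$, and on planar directed graphs it is $\widetilde\Theta(\min\{\sqrt{\log(2W)},n^{1/4}\}/\varepsilon)$. These bounds are for $\varepsilon\le1$ and success probability $9/10$. The lower bounds also hold for $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/10$.

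## 1 Introduction

Differential privacy (DP) limits how much the output of an algorithm can depend on one person's data. In the *counting query* problem of Deng et al. [8], a weighted graph is public and each edge $e$ carries a private attribute $f(e)$. The task is to release the sum of $f$ along the shortest path between every pair of vertices. The optimal additive error is $\widetilde\Theta(n^{1/4})$ [8, 4].

Campbell and Zhu [6] proposed letting the algorithm choose a longer path if it can count along that path more accurately. For undirected graphs they obtained stretch $O(k\log\log n)$ with $(\varepsilon,\delta)$-DP error $\widetilde O(\sqrt{kn^{1/k}}/\varepsilon)$, by running a private algorithm for trees on each tree of a collective tree spanner. They asked for the optimal trade-off between stretch and error.

The networks that motivate this question, such as payments, supply chains and patient transfers, are usually directed. Small collective tree spanners do not exist in that setting. A complete bipartite graph directed from left to right needs all its edges, and hence $\Omega(n)$ trees, at any stretch. To our knowledge, no error polynomially below $n^{1/4}$ was known for general directed graphs, even when the algorithm may use arbitrary paths.

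We show that stretch $1+\alpha$ gives a polynomial improvement in every directed graph with polynomial weights. We also show that no amount of stretch removes the polynomial dependence on $n$.

### 1.1 Our Results

Throughout, $n\ge4$, edge weights lie in $[1,W]$, $\alpha,\varepsilon\in(0,1]$, and
$$\Lambda=\log(2W)/\alpha .$$
The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ in our results hides only powers of $\log n$.

**Theorem 1.** *Let $G$ be a directed graph and let $\gamma\in(0,1/2]$. There is an $\varepsilon$-DP algorithm that releases, for all reachable pairs, the counting query on a simple $(1+\alpha)$-approximate shortest path, and is*
$$\widetilde O\big(\min\{(n\Lambda)^{1/6},\,n^{1/4}\}\cdot\log(1/\gamma)/\varepsilon\big)\text{-accurate}$$
*with probability $1-\gamma$. The paths depend only on public data. For $\delta\in(0,1/2]$, a polynomial-time $(\varepsilon,\delta)$-DP algorithm achieves the same bound with $\sqrt{\log(1/\delta)\log(1/\gamma)}$ in place of $\log(1/\gamma)$.*

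**Theorem 2.** *If $G$ is planar, Theorem 1 holds with $\sqrt\Lambda$ in place of $(n\Lambda)^{1/6}$.*

The lower bounds apply even when the choice of paths is randomized or depends on the private attributes.

**Theorem 3.** *Let $1\le t<\infty$, $W\ge1$, $0\le\delta\le\varepsilon/10$, and $\kappa=\min\{1+\log W/\log(2tn),\ \sqrt n\}$. In each case below there is an $n$-vertex directed acyclic graph on which every $(\varepsilon,\delta)$-DP algorithm that is $\Delta$-accurate with probability $9/10$ obeys the stated bound.*

1. *The graph is unweighted and the paths are arbitrary: $\Delta=\Omega\big(n^{1/8}/(\varepsilon\sqrt{\log n})\big)$.*
2. *The weights lie in $[1,W]$ and the stretch is $t$: $\Delta=\Omega\big((n\kappa)^{1/8}/(\varepsilon\sqrt{\log n})\big)$.*
3. *The graph is planar, the weights lie in $[1,W]$ and the stretch is $t$: $\Delta=\Omega\big(\sqrt\kappa/(\varepsilon\sqrt{\log n})\big)$.*

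Let the *optimal error* be the least worst-case error of an $\varepsilon$-DP algorithm with success probability $9/10$. The theorems give the following.

**Corollary 1.** *For every constant stretch $t>1$ and $W\le n^{O(1)}$, the optimal error on directed graphs lies between $\widetilde\Omega(n^{1/8}/\varepsilon)$ and $\widetilde O(n^{1/6}/\varepsilon)$.*

**Corollary 2.** *For every constant stretch $t>1$, the optimal error on directed graphs is $n^{1/4-o(1)}/\varepsilon$ if and only if $\log W\ge n^{1/2-o(1)}$. On planar directed graphs it is $\widetilde\Theta(\min\{\sqrt{\log(2W)},n^{1/4}\}/\varepsilon)$ for all $W$.*

Theorem 1 rests on a dichotomy. Suppose that more than a $\theta$ fraction of all pairs of shortest paths intersect. Then one path can act as a hub for a $\theta/2$ fraction of them, at a cost of $\widetilde O(\Lambda)$ in squared error. Otherwise, we show that half of the paths can be answered without rerouting, with squared error $\widetilde O(\sqrt{\theta n})$. Balancing $\Lambda/\theta$ against $\sqrt{\theta n}$ gives the theorem. The second case (Lemmas 4 and 5) is the main new step. It must handle paths that overlap at many scales and paths that meet repeatedly in opposite orders.

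### 1.2 Related Work

**Differentially Private Range Query.** Sealfon [15] obtained polylogarithmic error on trees. Deng et al. [8] obtained $(\varepsilon,\delta)$-DP error $\widetilde O(n^{1/4})$ on exact shortest paths using trees grown from a hitting set, a method that also applies to directed graphs. Bodwin et al. [4] proved the matching lower bound.

Ashvinkumar et al. [1] connected the problem to hopsets of low sensitivity. In undirected graphs they achieve stretch $1+\alpha$ with hopbound and sensitivity $n^{o(1)}$, for $\alpha$ at least inverse polylogarithmic. In directed graphs their hopbound is $\widetilde O(\sqrt n)$ even for reachability, which corresponds to error $\widetilde O(n^{1/4})$. Their lower bounds concern hopsets rather than arbitrary private algorithms.

The link between private linear queries and matrix factorization is developed in [14, 10]. Lemmas 2 and 3 are versions of that link, and we do not claim them as contributions.

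**Directed Hopsets and Shortcut Sets.** Kogan and Parter [12] used sampled paths as hubs to build linear-size shortcut sets of diameter $\widetilde O(n^{1/3})$. Bernstein and Wein [3] extended this bound to approximate hopsets with polynomial weights. These results control the number of shortcuts, but not how many shortcuts depend on one edge, so they do not directly give private algorithms. We borrow the idea of a path as a hub. Lemma 6 adapts Thorup's connections between vertices and a directed path [16], and Lemma 7 is his planar decomposition.

Our hard graphs are built from the layered graphs of Bodwin and Hoppenworth [5], in the bit-reversal form of Vassilevska Williams, Xu and Xu [18]. The use of exponential weights to force approximate directed paths is due to Hoppenworth, Xu and Xu [11]. Related graphs give privacy lower bounds for exact paths and distances [4, 17]. We interpolate between the unweighted and exponentially weighted constructions, and apply a trace argument in the style of [7, 4].

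## 2 Preliminaries

Let $G=(V,E,w)$ be a simple directed graph. Paths are simple and directed unless stated otherwise. We write $w(P)$ for the length of a path $P$, $f(P)=\sum_{e\in P}f(e)$ for its *counting query*, and $d_G$ for distance. The *tail* of an edge $(u,v)$ is $u$. Let $h_k=1+\frac12+\dots+\frac1k$.

**Definition 1.** *Attribute functions $f,f':E\to\mathbb R_{\ge0}$ are neighboring if $\|f-f'\|_1\le1$. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(f)\in S]\le e^\varepsilon\,\mathbb P[\mathcal M(f')\in S]+\delta$ for all neighboring $f,f'$ and all events $S$. It is $\varepsilon$-DP if this holds with $\delta=0$.*

**Definition 2.** *An algorithm has stretch $t$ if, for all $u\ne v$ with $d_G(u,v)<\infty$, it outputs a $u$–$v$ path $P_{uv}$ with $w(P_{uv})\le t\cdot d_G(u,v)$, together with an estimate of $f(P_{uv})$. It is $\Delta$-accurate with probability $1-\gamma$ if, for every $f$, all estimates are simultaneously within $\Delta$ of their true values with probability at least $1-\gamma$.*

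**Definition 3.** *A family of paths is consistent if any two members that both visit $u$ before $v$ use the same subpath from $u$ to $v$.*

Breaking ties by a lexicographic perturbation of the weights gives a consistent family of shortest paths, one for each reachable pair.

**Definition 4.** *The cost of a factorization $A=LR$ is the largest squared Euclidean norm of a row of $L$, multiplied by the largest squared Euclidean norm of a column of $R$. Let $\Gamma(A)$ be the minimum cost. For a family of paths $\Pi$, let $\Gamma(\Pi)$ be $\Gamma$ of its path–edge incidence matrix.*

Thus $\Gamma$ is the square of the factorization norm $\gamma_2$. We use two standard properties.

**Lemma 1.**

1. $\Gamma(\Pi_1\cup\dots\cup\Pi_k)\le\sum_i\Gamma(\Pi_i)$.
2. *Let $\mathbf T$ be a family of trees in $G$, with each edge in at most $c$ of them. If every path of $\Pi$ is a concatenation of at most three paths, each contained in a tree of $\mathbf T$, then $\Gamma(\Pi)=O(c\log^3n)$.*

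*Proof.* For 1, scale each factorization so that the largest row norm of $L_i$ is 1. Put the $L_i$ on a block diagonal and stack the $R_i$.

For 2, take a heavy path decomposition of each tree. Let the rows of $R$ indicate the light edges and the dyadic intervals of the heavy paths. Each edge occurs in $O(c\log n)$ rows, and each path of $\Pi$ is a sum of $O(\log^2n)$ distinct rows. □

The next two lemmas show that $\Gamma$ determines the error up to logarithmic factors. They are proved in Appendices A and B.

**Lemma 2.** *Let $A$ have at most $n^2$ rows and columns, and let $\gamma,\delta\in(0,1/2]$. With probability $1-\gamma$, the vector $Af$ can be released with maximum error $O(\sqrt{\Gamma(A)}\log(n/\gamma)/\varepsilon)$ under $\varepsilon$-DP, and $O(\sqrt{\Gamma(A)\log(1/\delta)\log(n/\gamma)}/\varepsilon)$ under $(\varepsilon,\delta)$-DP.*

**Lemma 3.** *Let $0\le\delta\le\varepsilon/10$. If an $(\varepsilon,\delta)$-DP algorithm releases $Af$ with maximum error at most $\Delta$ with probability at least $9/10$ for every $f$, then $\Delta\ge\sqrt{\Gamma(A)}/(9\varepsilon)$.*

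## 3 DP Counting Queries in Directed Graphs

We first treat families whose paths rarely intersect. Let $I(\Pi)$ be the number of ordered pairs $(P,Q)\in\Pi^2$ that share a vertex, including those with $P=Q$.

A *rectangle* is a set $S\times C$, where $S\subseteq\Pi$, $C\subseteq E$, and every path of $S$ contains every edge of $C$. Its *area* is $|S||C|$. One noisy measurement of $\sum_{e\in C}f(e)$ serves all the paths in $S$, so we want to use large rectangles.

**Lemma 4.** *Let $\Pi$ be a consistent family of $p$ paths with $I(\Pi)\le\theta p^2$, and let $Y$ be a set of $y\ge1$ edges. The set $\{(P,e):P\in\Pi,\ e\in P\cap Y\}$ can be partitioned into rectangles whose areas $a_1,a_2,\dots$ satisfy*
$$\sum_j\sqrt{a_j}=O\big(\sqrt{py}\,(\theta n)^{1/4}\log^{5/4}n\big).$$

*Proof.* Give each path the ordered list of its edges in $Y$. A *block* is a nonempty sequence of edges that appear consecutively in some current list. Its area is its length times the number of lists in which it appears consecutively. Repeatedly choose a block of maximum area, delete it from all those lists, and record the corresponding rectangle. Stop when all lists are empty.

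*The lists remain consistent.* We claim that the following holds at all times.

> (∗) Suppose two lists each contain an edge with tail $u$ and, later, an edge with tail $v$. Then the lists agree from the former edge, inclusive, up to the latter edge, exclusive.

Initially (∗) follows from consistency. Now suppose two lists satisfy its hypothesis after a block $\sigma$ is deleted. They also did so before the deletion, when they had a common part $\tau$. In each list the edges with tails $u$ and $v$ survive. An occurrence of $\sigma$ in either list is therefore inside $\tau$ or disjoint from $\tau$. If it is inside $\tau$ in one list, then it occurs in both and is deleted from both. Otherwise $\tau$ is untouched in both. This proves (∗).

*There is always a large block.* Consider any step. Let $U$ be the total length of the lists and $a$ the maximum area. A single edge is a block, so
$$U\le ya. \tag{1}$$
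Let $T_P$ be the set of tails in the list of $P$, and put $X=\sum_{P,Q}|T_P\cap T_Q|$. At most $n'=\min\{n,y\}$ vertices occur as tails. Since $\sum_P|T_P|=U$, the Cauchy–Schwarz inequality gives
$$X\ge U^2/n'. \tag{2}$$

For $u\ne v$, let $c(u,v)$ be the number of lists in which tail $u$ precedes tail $v$. Suppose these tails are $s$ positions apart in one such list. By (∗), all $c(u,v)$ lists share a block of length $s$, so $c(u,v)\le a/s$. Hence
$$\sum_{u\ne v}c(u,v)^2=\sum_P\ \sum_{u\text{ before }v\text{ in }T_P}c(u,v)\le Uah_n .$$
It follows that
$$\sum_{P,Q}|T_P\cap T_Q|^2=X+\sum_{u\ne v}\big(c(u,v)+c(v,u)\big)^2\le X+4Uah_n .$$
At most $I=I(\Pi)$ terms on the left are nonzero. By Cauchy–Schwarz, $X^2\le I(X+4Uah_n)$. We distinguish two cases.

- If $X\le2I$, then (2) gives $U^2\le2In$. By (1), $U^4/a^2\le2Iny^2$.
- If $X>2I$, then $X^2\le8IUah_n$. Now (2) gives $U^3/a\le8h_nI(n')^2\le8h_nIny$. By (1), $U^4/a^2\le8h_nIny^2$.

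In both cases,
$$U/\sqrt a\le Z,\qquad\text{where } Z=\sqrt{py}\,(8h_n\theta n)^{1/4}.$$

*Summing over the steps.* Let $U_j$ be the total length before step $j$, so that $U_{j+1}=U_j-a_j$. The last inequality says that $\sqrt{a_j}\le Za_j/U_j$. A consistent family has at most $n^2$ paths, so $U_1\le n^3$. Therefore $\sum_j\sqrt{a_j}\le Zh_{U_1}=O(Z\log n)$. □

**Lemma 5.** *Let $\Pi$ be a consistent family of $p$ paths with $I(\Pi)\le\theta p^2$. There is a subfamily $\Pi'$ of at least $p/2$ paths with $\Gamma(\Pi')=O(\sqrt{\theta n}\log^{7/2}n)$.*

*Proof.* Write the bound of Lemma 4 as $g\sqrt{py}$, where $g=O((\theta n)^{1/4}\log^{5/4}n)$ does not depend on $Y$. Given $Y$, let $S_j\times C_j$ be the rectangles of that lemma, and put
$$\lambda_j=\left(\frac{p\,|C_j|}{y\,|S_j|}\right)^{1/4}.$$
Let $L$ have columns $\lambda_j\mathbf 1_{S_j}$, and let $R$ have rows $\lambda_j^{-1}\mathbf 1_{C_j}$. Then $LR$ is the incidence matrix of $\Pi$ restricted to $Y$. Moreover,
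$$\|L\|_F^2=\sqrt{p/y}\sum_j\sqrt{a_j}\le pg,\qquad \|R\|_F^2=\sqrt{y/p}\sum_j\sqrt{a_j}\le yg .$$
So at least half of the columns of $R$ have squared norm at most $2g$.

Start with $Y=E$. Keep those columns, and repeat the construction with $Y$ equal to the set of remaining edges. This ends after $r=O(\log n)$ rounds. Place the left factors side by side, and put the kept parts of the right factors on a block diagonal. The result is a factorization of the whole incidence matrix.

Every column of the right factor has squared norm at most $2g$. The rows of the left factor have average squared norm at most $rg$, so at least half have squared norm at most $2rg$. The corresponding paths satisfy $\Gamma(\Pi')\le4rg^2$. □

We next show how to reroute all paths that meet one given path. Thorup [16] showed that each vertex needs only a few connections to a directed path. For privacy, we need these connections to lie in trees with small overlap.

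**Lemma 6.** *Let $H$ be a subgraph of $G$, let $D>0$, and let $Q$ be a path in $H$ with $w(Q)\le D$. There is a family $\mathbf T$ of trees in $H$, with each edge in $O(\log^2n/\alpha)$ of them, that has the following property. If a path $P$ in $H$ meets $Q$ and $w(P)\le D$, then there is a path with the same endpoints that has length at most $w(P)+\alpha D/2$ and is a concatenation of at most three paths, each contained in a tree of $\mathbf T$.*

*Proof.* Write $Q=(q_1,\dots,q_k)$, and let $\rho_i$ be the length of its prefix ending at $q_i$. Define
$$\phi_i(v)=d_H(v,q_i)-\rho_i,\qquad \phi_0(v)=\infty .$$
These values are at least $-D$ and are nonincreasing in $i$. Put $r=\lfloor\log_2n\rfloor+1$ and $\eta=\alpha D/(4r)$. For each dyadic interval $(i,j]\subseteq(0,k]$, let
$$S_{ij}=\{v:\ \phi_j(v)\le2D\ \text{ and }\ \phi_i(v)>\phi_j(v)+\eta\}.$$

Fix a shortest path tree of $H$ directed into $q_j$. If $v\in S_{ij}$ has parent $v'$ in this tree, then
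$$\phi_j(v')=\phi_j(v)-w(v,v'),\qquad \phi_i(v')\ge\phi_i(v)-w(v,v').$$
Thus $v'\in S_{ij}$. So each nonempty $S_{ij}$ spans a subtree rooted at $q_j$, which we add to $\mathbf T$.

Fix $v$ and one of the at most $r$ interval lengths. Over successive intervals of this length with $v\in S_{ij}$, the value $\phi_j(v)$ stays in $[-D,2D]$ and drops by more than $\eta$ each time. Hence $v$ lies in at most $r(1+3D/\eta)=O(r^2/\alpha)$ trees in total. Apply the same construction with $H$ and $Q$ reversed, which gives trees directed away from $Q$. Add these trees and $Q$ itself to $\mathbf T$.

Let $P$ run from $u$ to $v$ through $q_x$. Then $\phi_x(u)\le D$. Split $(0,x]$ into $b\le r$ dyadic intervals with endpoints $0=i_0<\dots<i_b=x$. Let $s$ be the least index with
$$\phi_{i_s}(u)\le\phi_x(u)+(b-s)\eta .$$
This index exists because $b$ qualifies, and it is positive because $\phi_0=\infty$. By minimality, $\phi_{i_{s-1}}(u)>\phi_{i_s}(u)+\eta$. Also $\phi_{i_s}(u)\le2D$, so $u\in S_{i_{s-1}i_s}$. Thus, for $i=i_s\le x$, a tree of $\mathbf T$ contains a shortest path from $u$ to $q_i$, and
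$$d_H(u,q_i)+\rho_x-\rho_i\le d_H(u,q_x)+\alpha D/4 .$$
Symmetrically, for some $j\ge x$, a tree contains a shortest path from $q_j$ to $v$, and
$$\rho_j-\rho_x+d_H(q_j,v)\le d_H(q_x,v)+\alpha D/4 .$$
Joining these two paths by the part of $Q$ from $q_i$ to $q_j$ gives a three-piece walk of length at most $w(P)+\alpha D/2$.

To make the walk simple, follow the current piece until its first vertex that lies on a later piece. Switch to the last piece containing that vertex, and repeat. The result uses at most one subpath of each piece. □

*Proof (of **Theorem 1**).* Put $\theta=\min\{1,(\Lambda^2/n)^{1/3}\}$. Start with a consistent family $\Pi$ of shortest paths for all reachable pairs. While $p=|\Pi|>0$, perform whichever of the following steps applies. Each step fixes the output paths for some pairs and removes those pairs from $\Pi$.

*Sparse step: $I(\Pi)\le\theta p^2$.* Use the paths of the subfamily from Lemma 5 unchanged. They have $\Gamma=\widetilde O(\sqrt{\theta n})$. Each such step at least halves $\Pi$, so there are $O(\log n)$ of them.

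*Hub step: $I(\Pi)>\theta p^2$.* At least half of the intersecting ordered pairs $(P,Q)$ have $w(Q)\le w(P)$. So some $Q\in\Pi$ meets more than $\theta p/2$ paths of $\Pi$ that are at least as long as $Q$.

Apply Lemma 6 to $G$ and $Q$ for every power of two $D\in[w(Q),2nW]$. Reroute each of these paths $P$ using the scale with $D/2<w(P)\le D$. Its new length is at most $(1+\alpha)w(P)$. There are $O(\log(nW))$ scales, so each edge lies in $\widetilde O(\Lambda)$ trees. By Lemma 1, the new paths have $\Gamma=\widetilde O(\Lambda)$. Each hub step multiplies $p$ by at most $1-\theta/2$, so there are $O(\log n/\theta)$ of them.

If $\theta<1$, Lemma 1 shows that the family of all output paths has
$$\Gamma=\widetilde O\big(\sqrt{\theta n}+\Lambda/\theta\big)=\widetilde O\big((n\Lambda)^{1/3}\big).$$
If $\theta=1$, no hub step occurs and $\Gamma=\widetilde O(\sqrt n)$. Since $\theta<1$ exactly when $(n\Lambda)^{1/3}<\sqrt n$, we always obtain the smaller of the two bounds. The construction never reads $f$, and Lemma 2 gives the stated accuracy. □

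In planar graphs, separators supply the hubs. The following is the form of Thorup's decomposition that we need. A proof is included in Appendix C.

**Lemma 7 ([16]).** *Let $G$ be planar and $D>0$. One can construct in polynomial time a family of pairs $(H,Q)$, where $H$ is a subgraph and $Q$ is a path in $H$ of length at most $D$, with two properties. Each vertex belongs to $H$ for $O(\log n)$ pairs. Every path of length at most $D$ lies in $H$ and meets $Q$ for some pair.*

*Proof (of **Theorem 2**).* For each power of two $D\in[1,2nW]$, apply Lemma 6 to every pair from Lemma 7. Each edge lies in $\widetilde O(\Lambda)$ of the resulting trees. Reroute each shortest path $P$ at the scale with $D/2<w(P)\le D$. The new paths have stretch $1+\alpha$, and Lemma 1 gives $\Gamma=\widetilde O(\Lambda)$. Apply Lemma 2, or use Theorem 1 if $\Lambda>\sqrt n$. □

**Runtime Analysis.** Lemma 4 takes at most $n^3$ steps, each comparing polynomially many blocks. Lemma 6 uses $O(n)$ shortest path computations. All the factorizations above are explicit. The $(\varepsilon,\delta)$-DP algorithms therefore use a number of real arithmetic operations and Gaussian samples that is polynomial in $n$ and $\log W$. We make no runtime claim for sampling the noise of the $\varepsilon$-DP algorithms.

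## 4 Lower Bounds

We construct graphs in which many pairs have only one admissible path, and then show that these paths have large $\Gamma$.

Let $K\le\ell$ be powers of two. Put
$$M=\ell/K,\qquad m=(M-1)\ell+1,\qquad B=2t\ell .$$
Let $\pi$ be the permutation of $\{0,\dots,\ell-1\}$ that reverses the $\log_2\ell$ binary digits. The graph $G_{\ell,K}$ has vertices $(i,x,z)$ with $0\le i\le\ell$, $0\le x<2\ell$ and $z\in\mathbb Z_m$. Whenever both endpoints exist, it has

- a *flat* edge $(i,x,z)\to(i+1,x,z)$ of weight $1$, and
- a *rising* edge $(i,x,z)\to(i+1,x+1,z+\pi(i))$ of weight $B^{\lfloor\pi(i)/M\rfloor}$.

We say that these edges belong to step $i$. The graph is acyclic, its weights lie in $[1,B^{K-1}]$, and it has at most $4\ell^2m$ vertices and at most $4\ell^2m$ edges. If $K=1$, it is unweighted. If $K=\ell$, then $m=1$ and it is a subgraph of a planar grid.

For $0\le x<\ell$, $z\in\mathbb Z_m$ and $1\le j\le\ell$, let $P_{x,z,j}$ start at $(0,x,z)$ and rise exactly at the steps $i$ with $\pi(i)<j$. Let $\Pi_{\ell,K}$ be the family of these $p=\ell^2m$ paths.

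**Lemma 8.** *Each path of $\Pi_{\ell,K}$ is the only $t$-approximate shortest path between its endpoints. If $K=1$, it is the only path between them.*

*Proof.* Let $P=P_{x,z,j}$ and $b=\lfloor(j-1)/M\rfloor$. Then $w(P)\le\ell B^b$, so $t\cdot w(P)<B^{b+1}$.

Take any $t$-approximate shortest path with the same endpoints. Let $S$ be the set of values $\pi(i)$ over its rising steps. The weight bound gives $S\subseteq\{0,\dots,M(b+1)-1\}$. When $K=1$, this inclusion holds for every path. Since the endpoints agree, $|S|=j$ and
$$\sum_{s\in S}s-\sum_{s=0}^{j-1}s\equiv0\pmod m .$$
The set $S$ arises from $\{0,\dots,j-1\}$ by replacing at most $M(b+1)-j\le M-1$ elements with larger ones. Each replacement raises the sum by between $1$ and $\ell-1$. The displayed difference thus lies in $[0,m)$, so it is zero. Hence there are no replacements, and the path is $P$. □

**Lemma 9.** $\Gamma(\Pi_{\ell,K})\ge\ell/(32h_\ell)$.

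*Proof.* Let $e,e'$ be edges at steps $i\le i'$, and put $s=i'-i+1$. We first show that the number $c(e,e')$ of paths containing both is at most $4\ell/s$.

A path through $e$ is determined by its parameter $j$. Passing through $e'$ as well fixes the number of rising steps in $[i,i']$, which is
$$\big|\{k\in[i,i']:\pi(k)<j\}\big| .$$
The interval $[i,i']$ contains an aligned dyadic block of size $2^b>s/4$. Bit reversal maps this block onto a full residue class modulo $\ell/2^b$. The displayed count therefore increases strictly whenever $j$ increases by $\ell/2^b$. So at most $\ell/2^b\le4\ell/s$ values of $j$ are possible.

Let $A$ be the incidence matrix, with singular values $\sigma_k$. Then $\sum_k\sigma_k^2=p\ell$, and
$$\sum_k\sigma_k^4=\sum_{e,e'}c(e,e')^2=\sum_P\sum_{e,e'\in P}c(e,e')\le8p\ell^2h_\ell .$$
Hölder's inequality gives
$$\Big(\sum_k\sigma_k\Big)^2\ge\frac{(\sum_k\sigma_k^2)^3}{\sum_k\sigma_k^4}\ge\frac{p^2\ell}{8h_\ell}.$$
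The matrix $A$ has $p$ rows and at most $4p$ columns. An optimal factorization $A=LR$ thus satisfies $(\sum_k\sigma_k)^2\le\|L\|_F^2\|R\|_F^2\le4p^2\,\Gamma(A)$. The lemma follows. □

*Proof (of **Theorem 3**).* By Lemma 8, an algorithm of stretch $t$ on $G_{\ell,K}$ must answer the counting queries on $\Pi_{\ell,K}$. When $K=1$, this holds with no restriction on stretch. Lemmas 3 and 9 then give
$$\Delta=\Omega\big(\sqrt{\ell/h_\ell}\,/\varepsilon\big).$$
It remains to choose the parameters. In each case we add isolated vertices to reach exactly $n$.

For 1, take $K=1$ and let $\ell$ be the largest power of two with $4\ell^4\le n$. Since $m\le\ell^2/K$ in general, the graph has at most $n$ vertices.

For 2 and 3, let $K$ be the largest power of two that is at most $\min\{\kappa,\sqrt n/2\}$. Then $K=\Omega(\kappa)$, and for any $\ell\le n$ the weights are at most $(2tn)^{K-1}\le W$. Taking $\ell=K$ gives a planar graph with at most $4K^2\le n$ vertices, which proves 3.

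For 2, let $\ell_1$ be the largest power of two with $4\ell_1^4\le nK$, and take $\ell=\max\{K,\ell_1\}$. If $\ell>K$, the graph has at most $4\ell^4/K\le n$ vertices. In either case $\ell=\Omega((n\kappa)^{1/4})$. □

## 5 Conclusion and Future Work

In directed graphs with polynomial weights, any constant stretch greater than 1 lowers the error of private counting from $\widetilde\Theta(n^{1/4})$ to $\widetilde O(n^{1/6})$. No choice of paths brings the worst-case error below $\widetilde\Omega(n^{1/8})$. At constant stretch greater than 1, the error of the exact problem returns precisely when $\log W$ reaches about $\sqrt n$.

### The Exponent for Polynomial Weights

We have not closed the gap between $1/8$ and $1/6$. These exponents are half of the exponents $1/4$ and $1/3$ proved for linear-size shortcut sets in [5, 12], and closing that gap is described as a major open problem in [2]. We do not know a reduction between the two problems. Do linear-size hopsets of hopbound $n^b$ for all directed graphs imply private counting with error $n^{b/2+o(1)}$?

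## A Proof of Lemma 2

Write $A=LR$, where the columns of $R$ have norm at most $1$ and the rows of $L$ have norm at most $\sqrt{\Gamma(A)}$. Let $R$ be $k\times N$. By restricting to its column space, we may assume $k\le N\le n^2$.

The vector $Rf$ has $\ell_2$ sensitivity at most 1. For $(\varepsilon,\delta)$-DP, add Gaussian noise of standard deviation $O(\sqrt{\log(1/\delta)}/\varepsilon)$ to each coordinate [9] and multiply by $L$. A union bound gives the stated error.

For $\varepsilon$-DP, fix $\tau\ge1$ and define the convex function
$$\Phi(y)=\min_{z\in\mathbb R^N}\Big(\tfrac12\|y-Rz\|_2^2+\tau\|z\|_1\Big).$$
Sample $Y$ with density proportional to $e^{-\Phi}$, and release $L(Rf+(\tau/\varepsilon)Y)$. Since $|\Phi(y+Rz)-\Phi(y)|\le\tau\|z\|_1$, this is $\varepsilon$-DP.

We show that $Y$ is nearly Gaussian. Let $C=\{y:\|R^\top y\|_\infty\le\tau\}$, which contains the Euclidean unit ball. We use three facts.

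- Taking $z=0$ gives $\Phi(y)\le\frac12\|y\|_2^2$.
- Equality holds on $C$, because there $\langle y,Rz\rangle\le\tau\|z\|_1$.
- $\Phi(y)\ge\|y\|_2-\frac12$ everywhere, because $\|Rz\|_2\le\|z\|_1$ and $x^2/2\ge x-\frac12$.

Let $\mu$ be the measure with density $(2\pi)^{-k/2}e^{-\Phi}$. By the third fact and $\|y\|_2\ge\|y\|_1/\sqrt k$,
$$\mu(\mathbb R^k\setminus sC)\le e^{(1-s)/2}(4\sqrt k)^k .$$
Choose $s=O(N\log(2N)+\log(1/\gamma))$, with $s\ge1$, so that this is at most $\gamma/8$. Put $\eta=\gamma/(100s)$ and $\tau=\sqrt{8\ln(2N/\eta)}=O(\sqrt{\log(n/\gamma)})$.

By the second fact and a Gaussian union bound, $\mu(C/2)\ge1-\eta$ and $\mu(C)\le1$. By the Prékopa–Leindler inequality, $x\mapsto\ln\mu(xC)$ is concave. Hence
$$\ln\mu(sC)\le\ln\mu(C)+2(s-1)\ln\frac{\mu(C)}{\mu(C/2)}\le4s\eta .$$
The total mass of $\mu$ is therefore at most $e^{\gamma/25}+\gamma/8\le1+\gamma/4$.

By the first fact, the density of $Y$ is at least the standard Gaussian density divided by $1+\gamma/4$. Any event of Gaussian probability at least $1-\gamma/2$ thus holds for $Y$ with probability at least $1-\gamma$. Apply this to the event $\|LY\|_\infty=O(\sqrt{\Gamma(A)\log(n/\gamma)})$, and multiply by $\tau/\varepsilon$. □

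## B Proof of Lemma 3

Let $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Draw a uniform sign $\sigma_e$ for each column $e$, and run the algorithm on $f(e)=k(\sigma_e+3)/2$. An affine rescaling of its output gives a vector $Y$ such that, for each $\sigma$, the *success event* $\|Y-A\sigma\|_\infty\le2\Delta/k$ has probability at least $9/10$.

The output laws on neighboring inputs are at total variation distance at most
$$\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac\varepsilon2+\delta .$$
Flipping one sign takes $k$ neighboring changes, so it moves the law of $Y$ by at most $3/5$.

Fix $e$ and the other signs $\sigma_{-e}$. Let $q_+$ and $q_-$ be the densities of $Y$ for the two values of $\sigma_e$, with respect to a common measure, each set to zero outside its success event. Then $\int\min(q_+,q_-)\ge1-\frac35-\frac2{10}=\frac15$.

From now on, condition the joint law of $(\sigma,Y)$ on success. Let $\psi_e=\sigma_e-\mathbb E[\sigma_e\mid Y,\sigma_{-e}]$. Averaging over uniform $\sigma_{-e}$ gives
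$$\mathbb E\psi_e^2\ \ge\ \operatorname*{avg}_{\sigma_{-e}}\int\frac{2q_+q_-}{q_++q_-}\ \ge\ \frac15 .$$
For a row $P$, let $\xi_P=(A\sigma-Y)_P$. The variable $\psi_e$ is orthogonal to every function of $(Y,\sigma_{-e})$, so
$$\mathbb E[\xi_P\psi_e]=A_{Pe}\,\mathbb E\psi_e^2 .$$
Thus the vectors $\xi_P$ and $\psi_e/\mathbb E\psi_e^2$ factor $A$ through a finite-dimensional subspace of $L^2$. Their squared norms are at most $(2\Delta/k)^2$ and $5$, respectively. Hence $\Gamma(A)\le20\Delta^2/k^2\le80\varepsilon^2\Delta^2$. □

## C Proof of Lemma 7

Delete all edges longer than $D$, and treat each weakly connected component separately. Let $V_0$ consist of one root vertex. For $i\ge1$, let $V_i$ consist of the new vertices within distance $D$ *from* the earlier layers if $i$ is odd, and within distance $D$ *to* them if $i$ is even. These layers exhaust the component. A path of length at most $D$ whose lowest layer is $V_i$ lies in $G_i=G[V_i\cup V_{i+1}\cup V_{i+2}]$.

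Ignoring directions, the shortest path forests that define the layers form a rooted spanning tree $T$. Each root path of $T$ meets each layer in at most one directed path, of length at most $D$.

We decompose each $G_i$ recursively. A call has a set $X$ of removed vertices that is closed under taking parents in $T$, and a weak component $H$ of $G_i-X$. Initially $X=\bigcup_{j<i}V_j$. The parent of a vertex of $H$ lies in $H$ or in $X$. Keep only $H\cup X$, and contract $X$ to a root if it is nonempty. This gives a planar graph with a spanning tree inherited from $T$.

By the Lipton–Tarjan lemma [13], a vertex-weighted planar graph with a rooted spanning tree has two root paths whose removal leaves components of at most $2/3$ of the total weight. Apply this with unit weights on $H$. Inside $H$, the two root paths split into at most six directed paths $Q$ of length at most $D$. Output the pairs $(H,Q)$, add the vertices of these paths to $X$, and recurse on the remaining components of $H$.

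The recursion has depth $O(\log n)$, and each vertex lies in at most three graphs $G_i$. A path in $G_i$ stays inside one component $H$ until it first meets one of that component's paths $Q$. This proves both properties. □

## References

[1] V. Ashvinkumar, A. Bernstein, C. Deng, J. Gao, and N. Wein. "Low Sensitivity Hopsets". arXiv:2407.10249 (2024).

[2] B. Bals, D. Dadush, G. Hoppenworth, Y. Nazari, and R. Rao K.N. "Faster Directed Hopsets, Distance Preservers, and Deterministic Shortcut Sets". arXiv:2610.12057 (2026).

[3] A. Bernstein and N. Wein. "Closing the Gap Between Directed Hopsets and Shortcut Sets". In: *SODA* (2023).

[4] G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. "The Discrepancy of Shortest Paths". In: *ICALP* (2024).

[5] G. Bodwin and G. Hoppenworth. "Folklore Sampling is Optimal for Exact Hopsets: Confirming the $\sqrt n$ Barrier". In: *FOCS* (2023).

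[6] J. Campbell and C. Zhu. "Differentially Private Counting Queries on Approximate Shortest Paths" (2024).

[7] B. Chazelle and A. Lvov. "A Trace Bound for the Hereditary Discrepancy". In: *Discrete & Computational Geometry* 26.2 (2001).

[8] C. Deng, J. Gao, J. Upadhyay, and C. Wang. "Differentially Private Range Query on Shortest Paths". In: *WADS* (2023).

[9] C. Dwork and A. Roth. "The Algorithmic Foundations of Differential Privacy". In: *Foundations and Trends in Theoretical Computer Science* 9.3–4 (2014).

[10] A. Edmonds, A. Nikolov, and J. Ullman. "The Power of Factorization Mechanisms in Local and Central Differential Privacy". In: *STOC* (2020).

[11] G. Hoppenworth, Y. Xu, and Z. Xu. "New Separations and Reductions for Directed Preservers and Hopsets". arXiv:2411.08151 (2024).

[12] S. Kogan and M. Parter. "New Diameter-Reducing Shortcuts and Directed Hopsets: Breaking the $\sqrt n$ Barrier". In: *SODA* (2022).

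[13] R. J. Lipton and R. E. Tarjan. "A Separator Theorem for Planar Graphs". In: *SIAM Journal on Applied Mathematics* 36.2 (1979).

[14] A. Nikolov, K. Talwar, and L. Zhang. "The Geometry of Differential Privacy: The Sparse and Approximate Cases". In: *STOC* (2013).

[15] A. Sealfon. "Shortest Paths and Distances with Differential Privacy". In: *PODS* (2016).

[16] M. Thorup. "Compact Oracles for Reachability and Approximate Distances in Planar Digraphs". In: *Journal of the ACM* 51.6 (2004).

[17] A. Tofighi Mohammadi and J. B. Ebrahimi. "Differentially Private All-Pairs Shortest Path Distances via Two-Sided Recursion and Multicommodity Flow". arXiv:2612.43221 (2026).

[18] V. Vassilevska Williams, Y. Xu, and Z. Xu. "Simpler and Higher Lower Bounds for Shortcut Sets". In: *SODA* (2024).
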